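\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Sch}{\mathcal S}
\newcommand{\Car}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\title{Approximation of singular integrals and rough blurs\\ using convolution-product expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

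\begin{document}
\maketitle

\begin{abstract}
We study integral operators on the torus whose impulse responses involve all the scales between $1/n$ and $1$ and need not vary regularly in space. We ask how many terms a convolution-product expansion needs to approximate them in the $L^2$ operator norm. Standard constructions spend a few convolutions per octave, and some Calder\'on--Zygmund operators do require of the order of $\log n$ terms. We show that two central classes require only a power of $L_n=\log_2\log_2 n$. For the Cauchy integral and the double layer potential on any periodic Lipschitz graph, smoothly localized and resolved up to frequency $n$, any fixed accuracy is reached with $O(L_n^3\log L_n)$ terms. One such curve requires at least $cL_n^2$ terms at a small fixed accuracy. For a blur with a smooth, rapidly decaying profile and an arbitrary measurable width in $[1/n,1]$, accuracy $\epsilon$ is reached with $O(\epsilon^{-2}L_n^3\log(L_n/\epsilon))$ terms. For the one-dimensional Gaussian blur and $(\log n)^{-c}\le\epsilon\le1/10$, this is optimal up to the last logarithm among schemes with fixed filters and windows determined by the local width.
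\end{abstract}

\section{Introduction}

This paper deals with the representation of a space varying integral operator
\begin{equation}
Hu(x)=\int_\Omega K(x,y)u(y)\,dy
\end{equation}
by a small number of convolutions. A \emph{convolution-product expansion of order $m$} is an operator
\begin{equation}\label{eq:cp}
H_mu=\sum_{k=1}^m h_k\star(w_ku),
\end{equation}
with filters $h_k$ and windows $w_k$. Such expansions are common in imaging \cite{Denis} and in inverse problems governed by partial differential equations \cite{Alger}. Escande and Weiss \cite{EW} found their approximation rates in the Hilbert--Schmidt norm when the time varying impulse response (TVIR) $T(x,y)=K(x+y,y)$ is smooth in $y$. They left open the case of Calder\'on--Zygmund operators, and the study of other norms. The two problems go together, since singular integrals are not Hilbert--Schmidt.

Classical pseudodifferential operators of order zero can be approximated with a number of terms independent of the resolution $n$ \cite{BS}. Without regularity in space, the constructions we know of treat the octaves separately. This is the case for elementary symbols in harmonic analysis \cite{CM} and for multiscale filter banks in imaging \cite{Perona}. Their order grows like $\log n$. This suggests three questions:
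\begin{itemize}
\item[i)] Does each octave really need its own convolution?
\item[ii)] Are the operators of potential theory on rough boundaries simpler, in this respect, than general Calder\'on--Zygmund operators? Can their order be independent of $n$?
\item[iii)] What happens to the Gaussian blur of variable width, the motivating example of \cite{EW}, when the width has no regularity at all?
\end{itemize}

Let $m_\epsilon(H)$ be the least order needed to get $\|H-H_m\|_{2\to2}\le\epsilon$. Let $P_n$ be the projection on the frequencies $|\xi|\le n$, and set $L_n=\log_2\log_2n$. Our main result, theorem \ref{thm:graph}, applies to singular integrals with a smooth odd kernel on a periodic Lipschitz graph, localized by a smooth cutoff. It states that
\begin{equation}
m_\epsilon(P_nH)\le C(\epsilon)\,L_n^3\log L_n ,
\end{equation}
where the constant depends on the graph only through its Lipschitz constant. In contrast, the worst case for Calder\'on--Zygmund operators is exactly of order $\log n$. Some growth is unavoidable: the Cauchy integral on an explicit curve needs $cL_n^2$ terms at a small fixed accuracy.

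For blurs with a Schwartz profile and an arbitrary width in $[1/n,1]$, we obtain the order $O(\epsilon^{-2}L_n^3\log(L_n/\epsilon))$. The filters are fixed and, for a given profile, the windows depend only on the local width. Within this class of schemes, both the exponent $3$ and the factor $\epsilon^{-2}$ are optimal for the one-dimensional Gaussian blur, provided $(\log n)^{-c}\le\epsilon\le1/10$. For unrestricted expansions we do not close the gap between the exponents $2$ and $3$.

The proofs rest on a low-rank approximation of the $N\times N$ triangular matrix of ones, where $N\approx\log n$ counts the octaves. The closest earlier work concerns the \emph{entrywise} approximation of this matrix. The rank needed for it lies between $c\log^2N$ and $C\log^3N$, the upper bound coming from a random projection \cite{ALSV,KMR}. Entrywise control does not give an operator norm, and the maximal inequality of Grafakos, Honz\'ik and Seeger \cite{GHS} would convert one into the other at the cost of a further factor $\log N$ in the rank. We show that the same random projection loses only a factor $\log\log N$. We then combine this with stopping time arguments from the theory of rectifiability \cite{DS}.

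Sections \ref{sec:notation} and \ref{sec:prelim} contain the notation, the assumptions and a reduction to martingales. Section \ref{sec:scales} gives the low-rank construction and its application to blurs. Singular integrals are treated in section \ref{sec:singular} and lower bounds in section \ref{sec:lower}. Section \ref{sec:summary} collects the results and their limitations.

\section{Notation}\label{sec:notation}

We work on $\Omega=\R^d/\Z^d$, with $n\ge16$ and $e_\xi(x)=\exp(2\pi\ii\,\xi\cdot x)$. Constants $c,C>0$ may change from line to line and never depend on $n$. The norm $\|\cdot\|$ is the operator norm on $L^2(\Omega)$, computed on trigonometric polynomials.

In \eqref{eq:cp}, the filters are distributions with bounded Fourier coefficients and the windows belong to $L^2(\Omega)$. Both may be complex, and no bound is imposed on the individual terms. The transpose of \eqref{eq:cp} is a \emph{product-convolution} expansion $f\mapsto\sum_kw_k\,(\check h_k\star f)$, with $\check h(x)=h(-x)$. Transposition preserves norms, so we will approximate $G=H^t$ in this second format.

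For $g$ in the Schwartz class $\Sch$ and $j\in\Z$, set
\begin{equation}
\Theta_j^gf(x)=\int_{\R^d}g(z)f(x-2^{-j}z)\,dz .
\end{equation}
This is the Fourier multiplier $\hat g(2^{-j}\xi)$. The symbol $C(g)$ denotes a constant bounded by a Schwartz seminorm of $g$. We call $\psi\in\Sch$ \emph{band-pass} if $\hat\psi$ has compact support in $\R^d\setminus\{0\}$. We let $(g^\nu)_{\nu\ge1}$ be the Hermite basis, ordered by degree. Each seminorm of $g^\nu$ grows polynomially in $\nu$, and for every $q$ the coefficients of $g\in\Sch$ are bounded by $C_q(g)\nu^{-q}$.

Fix a radial $\varphi\in\Sch$ with $\hat\varphi=1$ for $|\xi|\le1$ and $\hat\varphi=0$ for $|\xi|\ge3/2$. Put $S_j=\Theta_j^\varphi$, $\Delta_j=S_j-S_{j-1}$ and $\tilde\Delta_j=S_{j+1}-S_{j-2}$. Then $\tilde\Delta_j\Delta_j=\Delta_j$, and $\Delta_j=0$ for $j<0$. By Plancherel's identity, for all operators $X_j$ and all $l\in\Z$,
\begin{equation}\label{eq:sandwich}
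\Big\|\sum_j\tilde\Delta_{j+l}X_j\tilde\Delta_j\Big\|\le C\sup_j\|X_j\|.
\end{equation}

The dyadic cubes of side $2^{-j}$ generate a $\sigma$-algebra $\F_j$, with conditional expectation $\E_j$. We set $\E_j=\E$, the mean, for $j\le0$, and $\D_j=\E_j-\E_{j-1}$. A sequence $(c_j)$ is \emph{adapted} if $c_j$ is $\F_j$-measurable. Its Carleson norms are defined by
\begin{equation}
\|c\|_{\Car_p}^p=\sup_{i\ge0}\Big\|\E_i\sum_{j\ge i}|c_j|^p\Big\|_\infty .
\end{equation}

\begin{lemma}[{see \cite{Stein}}]\label{lem:carleson}
If $(U_j)$ is adapted, then $\sum_j\E|c_j|^p|U_j|\le\|c\|_{\Car_p}^p\,\E\sup_j|U_j|$. If $\psi\in\Sch$ has zero mean and $b\in BMO$, then $\sup_j\|\Theta^\psi_jb\|_\infty+\|(\Theta^\psi_jb)_j\|_{\Car_2}\le C(\psi)\|b\|_{BMO}$.
\end{lemma}

A \emph{Calder\'on--Zygmund operator} is a bounded operator on $L^2(\Omega)$ whose kernel satisfies $|K|\le C|x-y|^{-d}$ and $|\nabla_{x,y}K|\le C|x-y|^{-d-1}$ off the diagonal. The next facts come from the proof of the $T(1)$ theorem.

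\begin{lemma}[{\cite{DJ,MC}}]\label{lem:T1}
For $b\in BMO$, the paraproduct $\Pi_bf=\sum_{j\ge0}\Delta_jb\,S_{j-3}f$ is a Calder\'on--Zygmund operator with $\Pi_b1=b-\E b$ and $\Pi_b^t1=0$. Let $G$ be a Calder\'on--Zygmund operator. Then $G1$ and $G^t1$ belong to $BMO$. For fixed $l$,
\begin{equation}\label{eq:band}
\Delta_{j+l}G\Delta_jf(x)=\int_{\R^d}\beta_j(x,z)f(x-2^{-j}z)\,dz,\qquad|\beta_j(x,z)|\le C(l)(1+|z|)^{-d-1/2}.
\end{equation}
If $G1$ and $G^t1$ are constant, then $\|\Delta_iG\Delta_j\|\le C2^{-|i-j|/2}$.
\end{lemma}

\section{Preliminary facts}\label{sec:prelim}

\subsection{Assumptions on the operator and examples}

We consider two separate classes of operators.

\begin{assumption}[Rough blur]\label{ass:blur}
The TVIR is the periodization in $x$ of $\sigma(y)^{-d}g_y(x/\sigma(y))$. The maps $\sigma:\Omega\to[1/n,1]$ and $y\mapsto g_y$ are measurable, and $g_y$ stays in a fixed bounded subset $\mathcal B$ of $\Sch$.
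\end{assumption}

\begin{example}\label{ex:gauss}
The choice $g_y(x)=\exp(-\pi|x|^2)$ gives a Gaussian blur whose width may jump arbitrarily from point to point.
\end{example}

\begin{assumption}[Lipschitz graph]\label{ass:graph}
In the principal value sense,
\begin{equation}
K(x,y)=\chi(x-y)\,F\big(x-y,A(x)-A(y)\big)\,\omega(y).
\end{equation}
Here $A:\Omega\to\R$ is $M$-Lipschitz and $\|\omega\|_\infty\le M$. The function $F$ is smooth, odd and homogeneous of degree $-d$ on $\R^{d+1}\setminus\{0\}$. The cutoff $\chi$ is smooth, even, equal to $1$ near $0$ and supported in $|x|<1/2$.
\end{assumption}

When $\omega=1$, this defines a Calder\'on--Zygmund operator with constants depending only on $F$, $\chi$ and $M$ \cite{CMM,CDM}.

\begin{example}\label{ex:cauchy}
For $d=1$, the choice $F(s,t)=1/(s+\ii t)$ gives the Cauchy integral on the graph of $A$. In any dimension, the double layer potential of the graph is a sum of $d+1$ such operators, with the components of the normal placed in $\omega$.
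\end{example}

\subsection{Expansions as low-rank approximations across scales}

Let $N=2^L$ and let $\Lambda$ be the \emph{summation matrix} $\Lambda_{ij}=\one_{j<i}$, for $0\le i,j<N$. With $\Psi^g_j=\Theta^g_{j+1}-\Theta^g_j$, we have $\Theta_i^g=\Theta_0^g+\sum_j\Lambda_{ij}\Psi_j^g$. Given a matrix $\tilde\Lambda$ of rank $m$, the $N$ convolutions
\begin{equation}\label{eq:tilde}
\tilde\Theta_i^g=\Theta_0^g+\sum_j\tilde\Lambda_{ij}\Psi_j^g
\end{equation}
span a space of dimension at most $m+1$. Hence $\sum_ic_i\tilde\Theta^g_i$ is a product-convolution expansion of order $m+1$, whatever the functions $c_i$. The error will be measured in the following norm.

\begin{definition}
For a real matrix $E$, let $\mu(E)$ be the least constant such that
\begin{equation}
\Big\|\max_{i,t}\Big|\sum_{j\le t}E_{ij}a_j\Big|\Big\|_2\le\mu(E)\|a\|,\qquad\|a\|^2=\sum_j\|a_j\|_2^2,
\end{equation}
for all martingale difference sequences $(a_j)$, on any probability space.
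\end{definition}

Real and complex sequences give the same constant, and $|E_{ij}|\le\mu(E)$. Doob's inequality gives $\mu(\Lambda)\le2$ and $\mu(\Lambda^t)\le4$. The passage from convolutions to martingales follows \cite{GHS}.

\begin{lemma}\label{lem:transfer}
\begin{itemize}
\item[(a)] Let $g\in\Sch$, $l\in\Z$ and $a^l_j=\one_{j\ge l}\D_j\Psi^g_{j-l}f$. Then $\Psi_j^gf=\sum_la^l_{j+l}$ and $\|a^l\|\le C(g)2^{-|l|/2}\|f\|_2$. In particular,
\begin{equation}\label{eq:max}
\big\|\max_{i<N}|\tilde\Theta_i^gf-\Theta_i^gf|\big\|_2\le C(g)\,\mu(\tilde\Lambda-\Lambda)\|f\|_2 .
\end{equation}
\item[(b)] Let $\psi$ be band-pass, $k\in\Z$ and $c^k_i=\one_{i\ge k}\D_i\Theta^\psi_{i-k}b$. Then
\[
\|c^k\|_{\Car_2}\le C(\psi)(1+|k|)2^{-|k|/2}\|b\|_{BMO},
\]
where the constant also depends on the support of $\hat\psi$.
\end{itemize}
\end{lemma}

\begin{proof}
For band-pass $\psi$ there are finitely many band-pass functions $\psi'$ such that
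\begin{equation}\label{eq:pointwise}
|\D_i\Theta_j^\psi b|^2\le C2^{-|i-j|}\,\E_{i-1}\sum_{\psi'}|\Theta_j^{\psi'}b|^2 .
\end{equation}
For $i\ge j$ this is Poincar\'e's inequality. For $i<j$, write $\Theta_j^\psi b=2^{-j}\operatorname{div}U$, where the components of $U$ have the form $\Theta_j^{\psi'}b$. On the cubes $Q$ of generations $i$ and $i-1$, apply the divergence theorem and the trace inequality $\int_{\partial Q}|U|^2\le C2^j\int_Q(|U|^2+|2^{-j}\nabla U|^2)$.

Part (b) follows from \eqref{eq:pointwise} and lemma \ref{lem:carleson}, using the uniform bound for the first $|k|+1$ terms of each Carleson sum. Inequality \eqref{eq:pointwise} also gives $\|\D_i\Delta_k\|\le C2^{-|i-k|/2}$. The multiplier of $\Psi_j^g$ vanishes at $0$ and is at most $C(g)2^{-|j-k|}$ on the spectrum of $\tilde\Delta_k$. Thus
\[
\|a^l_{j+l}\|_2\le C(g)\sum_k2^{-|j+l-k|/2}2^{-|j-k|}\|\tilde\Delta_kf\|_2,
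\]
and (a) follows from Young's inequality.
\end{proof}

\section{Compression of the scales}\label{sec:scales}

\subsection{A low-rank summation matrix}

\begin{theorem}\label{thm:matrix}
Let $N=2^L$ with $L\ge1$, and let $0<\epsilon\le1$. There is a real matrix $\tilde\Lambda$ of rank at most $C\epsilon^{-2}L^3\log(2L/\epsilon)$ such that $E=\tilde\Lambda-\Lambda$ satisfies $\mu(E)\le\epsilon$ and $\mu(E^t)\le\epsilon$.
\end{theorem}

We start from the Rademacher--Menshov factorization of $\Lambda$. Attach orthonormal vectors $o_I\in\R^{N-1}$ to the dyadic subintervals $I$ of $\{0,\dots,N-1\}$ of length at least $2$. Let $\mathcal T$ be the set of dyadic subintervals of length less than $N$. For $I\in\mathcal T$ with parent $I'$, set $u_I=o_{I'}$ if $I$ is the right half of $I'$, and $u_I=0$ otherwise. Let $v_j$ be the sum of the $o_I$ over the intervals whose left half contains $j$. Then $|v_j|^2\le L$ and $\Lambda_{ij}=\sum_{I\in\mathcal T,\,I\ni i}\langle u_I,v_j\rangle$.

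Let $\Gamma$ be an $m\times(N-1)$ matrix with independent $\mathcal N(0,1/m)$ entries, where $m\ge3L$. Define
\begin{equation}
\tilde\Lambda_{ij}=\sum_{I\ni i}\langle\Gamma u_I,\Gamma v_j\rangle,\qquad y_j(I)=\langle\Gamma u_I,\Gamma v_j\rangle-\langle u_I,v_j\rangle,\qquad\theta=\frac Lm .
\end{equation}
The rank of $\tilde\Lambda$ is at most $m$, and $E_{ij}=\sum_{I\ni i}y_j(I)$. A \emph{subtree} is a subset of $\mathcal T$ containing the ancestors in $\mathcal T$ of each of its elements. A \emph{chain} is a subtree, possibly empty, which is totally ordered by inclusion. A chain has at most $L$ elements.

\begin{lemma}\label{lem:gauss}
With probability at least $3/4$, for all $j$, all subtrees $S$ and all $z\in\R^m$,
\begin{gather}
|\Gamma v_j|^2\le CL,\qquad\sum_{I\in S}\langle\Gamma u_I,z\rangle^2\le C\Big(1+\frac{|S|}m\Big)|z|^2,\label{eq:g1}\\
\sum_{I\in S}y_j(I)^2\le C\theta\,(|S|+L).\label{eq:g2}
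\end{gather}
\end{lemma}

\begin{proof}
We use Gaussian concentration \cite{Ver} and, as in \cite{BCDH}, the fact that there are at most $4^{s+1}$ subtrees with $s$ elements. A union bound over $j$ gives $\big||\Gamma v_j|^2-|v_j|^2\big|\le C\sqrt\theta|v_j|^2$. Any $s$ given columns of $\Gamma$ form a matrix of norm at most $1+\sqrt{s/m}+\sqrt{2t/m}$, except with probability $e^{-t}$. Taking $t=C(s+1)$ proves \eqref{eq:g1}.

For $v=v_j\ne0$, let $P^\perp$ be the projection orthogonal to $v$. Conditionally on $\Gamma v$, the vector $\Gamma^t\Gamma v-v$ has the law of
\[
\Big(\frac{|\Gamma v|^2}{|v|^2}-1\Big)v+\frac{|\Gamma v|}{\sqrt m}P^\perp Z,
\]
with $Z$ standard Gaussian. The first term has squared norm at most $C\theta L$. The restriction of $P^\perp Z$ to $s$ coordinates has norm at most $\sqrt s+\sqrt{2t}$, except with probability $e^{-t}$. Taking $t=C(s+L)$ proves \eqref{eq:g2}.
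\end{proof}

The next lemma is the central estimate. As in \cite{RS}, we derive a martingale inequality from a pathwise one. The potential uses a shifted entropy on a tree, a device borrowed from \cite{Bubeck}. A linear penalty forces its maximizers to be sparse.

\begin{lemma}\label{lem:potential}
If \eqref{eq:g1} and \eqref{eq:g2} hold, then $\mu(E)\le CL\sqrt{\theta\log(1/\theta)}$.
\end{lemma}

\begin{proof}
Put $\ell=\sqrt{\log(1/\theta)}\ge1$ and $\rho(p)=(p+\theta)\log(1+p/\theta)-p$. On $[0,1]$, the function $\rho$ is increasing, with $\rho(0)=0$, $\rho(1)\le C\ell^2$ and $\rho''(p)=1/(p+\theta)$. Let $\mathcal P\subset\R^{\mathcal T}$ be the convex hull of the indicators of chains. For $\zeta\ge0$ and a constant $C_0$ fixed below, define
\begin{equation}\label{eq:Phi}
\Phi_\zeta(Y)=\max_{p\in\mathcal P}\sum_{I\in\mathcal T}\Big[p(I)Y(I)-\zeta\sqrt\theta\Big(C_0\,p(I)+\frac{\rho(p(I))}{\ell}\Big)\Big].
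\end{equation}
This function is nonincreasing in $\zeta$, vanishes at $Y=0$ and satisfies
\begin{equation}\label{eq:dom}
\max_i\sum_{I\ni i}Y(I)\le\Phi_\zeta(Y)+CL\ell\sqrt\theta\,\zeta .
\end{equation}
Applying \eqref{eq:g2} to chains gives, for all $p\in\mathcal P$ and all $j$,
\begin{equation}\label{eq:chain}
\sum_Ip(I)y_j(I)^2\le C\theta L,\qquad|\langle p,y_j\rangle|\le CL\sqrt\theta .
\end{equation}

\emph{Step 1: sparsity.} Choose $C_1$ such that $|v_j|+|\Gamma v_j|\le(C_1-1)\sqrt L$ for all $j$. Suppose that $\zeta>0$ and
\begin{equation}\label{eq:adm}
Y(I)=\langle\Gamma u_I,\Gamma V\rangle-\langle u_I,V\rangle\quad\text{with}\quad|V|+|\Gamma V|\le C_1\sqrt L\,\zeta .
\end{equation}
We claim that the support $S$ of the maximizer $p$ in \eqref{eq:Phi} has at most $m$ elements. The set $S$ is a subtree. Link each non minimal element of $S$ to one of its children in $S$. This partitions $S$ into segments, each ending at a minimal element of $S$. Such a segment is the bottom part of a chain which has positive weight in $p$. Subtracting a small multiple of its indicator from $p$ therefore gives a point of $\mathcal P$. By optimality, the mean of $Y$ on the segment is at least $C_0\zeta\sqrt\theta$. Summing over the segments and using \eqref{eq:g1},
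\[
C_0\zeta\sqrt\theta\,|S|\le\sum_{I\in S}Y(I)\le C\sqrt{|S|}\,\Big(1+\frac{|S|}m\Big)^{1/2}\sqrt L\,\zeta .
\]
If $|S|>m$, the right-hand side is at most $C\zeta\sqrt\theta|S|$, with $C$ independent of $C_0$. We fix $C_0$ large enough to exclude this.

\emph{Step 2: one increment.} Let $(a_j)$ be a real martingale difference sequence. Set
\begin{gather*}
Y_t=\sum_{j\le t}a_jy_j,\qquad V_t=\sum_{j\le t}a_jv_j,\qquad s_t=\Big(\sum_{j\le t}a_j^2\Big)^{1/2},\\
\zeta_t=s_t+L^{-1/2}\max_{j\le t}\big(|V_j|+|\Gamma V_j|\big),
\end{gather*}
all equal to zero for $t=-1$. Doob's inequality in Hilbert space gives $\|\zeta_{N-1}\|_2\le C\|a\|$.

Fix $t$ and write $\zeta=\zeta_{t-1}$. Let $p$ and $p'$ be maximizers for $\Phi_\zeta(Y_{t-1})$ and $\Phi_\zeta(Y_t)$. They are unique if $\zeta>0$, and we take $p=0$ if $\zeta=0$. The sequence $b_t=\langle p,y_t\rangle$ is predictable and bounded by $CL\sqrt\theta$. We claim that, with the convention $0/0=0$,
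\begin{equation}\label{eq:step}
\Phi_\zeta(Y_t)-\Phi_\zeta(Y_{t-1})-b_ta_t\le CL\ell\sqrt\theta\,\frac{a_t^2}{s_t}.
\end{equation}
If $|a_t|>\zeta$, then $s_t\le2|a_t|$. The left-hand side is at most $a_t\langle p'-p,y_t\rangle$, and \eqref{eq:chain} concludes.

If $0<|a_t|\le\zeta$, then $s_t\le2\zeta$, and both $Y_{t-1}$ and $Y_t$ satisfy \eqref{eq:adm}. Hence $p$ and $p'$ are supported in a common subtree $S$ with $|S|\le2m$. By the optimality of $p$ and the formula for $\rho''$, the left-hand side of \eqref{eq:step} is at most
\[
\sum_{S}\Big[a_t(p'-p)y_t-\frac{\zeta\sqrt\theta}{2\ell}\,\frac{(p'-p)^2}{p+p'+\theta}\Big]\le\frac{\ell a_t^2}{2\zeta\sqrt\theta}\sum_S(p+p'+\theta)y_t^2 .
\]
By \eqref{eq:chain} and \eqref{eq:g2}, the last sum is at most $C\theta L+C\theta^2(2m+L)\le C\theta L$. This proves \eqref{eq:step}.

\emph{Step 3: summation.} We have $\Phi_{\zeta_t}\le\Phi_{\zeta_{t-1}}$ and $\sum_{j\le t}a_j^2/s_j\le2s_t$. Summing \eqref{eq:step} and using \eqref{eq:dom} yields
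\[
\max_{i,t}\sum_{j\le t}E_{ij}a_j\le\max_t\Big|\sum_{j\le t}b_ja_j\Big|+CL\ell\sqrt\theta\,\zeta_{N-1}.
\]
The right-hand side has $L^2$ norm at most $CL\ell\sqrt\theta\|a\|$. The same argument applies to $-a$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:matrix}]
The matrix $E^t$ is given by the same construction with left and right halves exchanged. With probability at least $1/2$, lemma \ref{lem:potential} thus applies to both $E$ and $E^t$. Take $m=\lceil C\epsilon^{-2}L^3\log(2L/\epsilon)\rceil$ with $C$ large.
\end{proof}

\subsection{Blurs of arbitrary width}

\begin{theorem}\label{thm:blur}
Under assumption \ref{ass:blur}, for $0<\epsilon\le1$,
\begin{equation}
m_\epsilon(H)\le C(\mathcal B)\,\epsilon^{-2}L_n^3\log(L_n/\epsilon).
\end{equation}
The filters depend only on $n$, $\epsilon$ and $\mathcal B$. The values $w_k(y)$ are fixed functions of $\sigma(y)$ and $g_y$.
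\end{theorem}

\begin{proof}
Take $L=\lfloor L_n\rfloor+1$. Absorbing a reflection and a dilation by a factor in $(1/2,1]$ into $g_y$, we may write $H^tf(y)=\Theta^{g_y}_{i(y)}f(y)$ with $0\le i(y)<N$. Expand $g_y=\sum_\nu c_\nu(y)g^\nu$, so that $C(g^\nu)\|c_\nu\|_\infty\le C\nu^{-3}$. By the Hardy--Littlewood maximal inequality, the terms with $\nu>1/\epsilon$ have total norm at most $C\epsilon^2$. We discard them.

For $\nu\le1/\epsilon$, apply theorem \ref{thm:matrix} with accuracy $\nu\epsilon$, and replace $\Theta_{i(y)}^{g^\nu}$ by $\tilde\Theta_{i(y)}^{g^\nu}$. By \eqref{eq:max}, the total error is at most $C\epsilon\sum\nu^{-2}$. The total order is at most $C\sum(\nu\epsilon)^{-2}L^3\log(2L/\epsilon)$. Dividing $\epsilon$ by a constant ends the proof.
\end{proof}

\section{Singular integrals}\label{sec:singular}

A blur uses one scale at each point, whereas a singular integral uses all of them. We first extend theorem \ref{thm:blur} to sums over scales whose coefficients satisfy a Carleson condition.

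\begin{definition}
A bounded operator $G$ is \emph{compressible} if, for each $\epsilon>0$, there is $C(\epsilon)$ such that for all $n$, the operator $GP_n$ is within $\epsilon$ of a product-convolution expansion of order at most $C(\epsilon)L_n^3\log L_n$.
\end{definition}

Compressible operators form a norm closed vector space. It is stable under composition on the right with bounded Fourier multipliers. All the estimates below are uniform: $C(\epsilon)$ depends on the coefficient functions only through the norms appearing in the statements. Series over scales are first defined on trigonometric polynomials.

Given $n$ and $\epsilon<1$, let $N=2^L$ be the least power of $2$ above $\log_2(n/\epsilon)$. Then $L\le C(\epsilon)L_n$, and
\begin{equation}\label{eq:tail}
\sum_{i\ge N}\|(\Theta_i^g-\hat g(0))P_n\|\le C(g)\sum_{i\ge N}n2^{-i}\le C(g)\epsilon .
\end{equation}
In a sum $\sum_ic_i\Theta_i^gP_n$ with $|c_i|\le1$ and $\sum_ic_i$ convergent in $L^2$, all the scales $i\ge N$ can therefore be replaced by a single term.

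\subsection{Summable coefficients}

\begin{proposition}\label{prop:l1}
Let $g\in\Sch$ and $|c_i|\le v_i$, where $(v_i)$ is adapted and $\|v\|_{\Car_1}\le1$. Then $\sum_{i\ge0}c_i\Theta_i^g$ has norm at most $C(g)$ and is compressible.
\end{proposition}

\begin{proof}
On each cube of generation $i$, let $U_i$ be the infimum of the Hardy--Littlewood maximal function of $f$. Then $|\Theta_i^gf|\le C(g)U_i$. For $\lambda\ge1$, the set $O_i=\{\sum_{j\ge i}v_j>\lambda\}$ satisfies $\E_i\one_{O_i}\le1/\lambda$. For $u\in L^2$, H\"older's inequality, lemma \ref{lem:carleson} and the maximal inequalities give
\[
\E\,|u|\sum_iv_i\one_{O_i}U_i\le\lambda^{-1/3}\sum_i\E\,v_iU_i\big(\E_i|u|^{3/2}\big)^{2/3}\le C\lambda^{-1/3}\|f\|_2\|u\|_2 .
\]
The same computation without $\one_{O_i}$ proves the norm bound. Taking $\lambda=\epsilon^{-3}$, we may replace $c_i$ by $c_i'=c_i(1-\one_{O_i})$ at the cost of an error $C(g)\epsilon$. Now $\sum_i|c_i'|\le\lambda$ everywhere. Use \eqref{eq:tail} for $i\ge N$. For $i<N$, replace $\Theta_i^g$ by $\tilde\Theta_i^g$, with $\mu(E)\le\epsilon/\lambda$, and apply \eqref{eq:max}.
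\end{proof}

\begin{corollary}\label{cor:l1}
The following operators are compressible.
\begin{itemize}
\item[(a)] $Gf(x)=\sum_{i\ge0}\Theta_i^{g_{i,x}}f(x)$, where $g_{i,x}\in\Sch$ is measurable in $x$ and each of its seminorms is bounded by an adapted sequence $v_i(x)$ with finite $\Car_1$ norm.
\item[(b)] $\sum_{j\ge0}u_j\Theta_j^\psi$, where $\psi$ is band-pass, $(u_j)$ is bounded and adapted, $u_{-1}=0$, and $(u_j-u_{j-1})$ has finite $\Car_1$ norm.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), expand $g_{i,x}$ in the Hermite basis. By proposition \ref{prop:l1}, the $\nu$-th term is compressible and has norm at most $C\nu^{-2}$.

For (b), let $R$ be the Fourier multiplier $r(\xi)=\sum_{j\in\Z}\hat\psi(2^{-j}\xi)$. The function $\hat g=\sum_{j\ge0}\hat\psi(2^{-j}\cdot)-(1-\hat\varphi)r$ is smooth and compactly supported. Since $r(2\xi)=r(\xi)$, we have $\sum_{j\ge i}\Theta_j^\psi=R-S_iR+\Theta_i^g$. Summation by parts turns the operator into
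\[
u_\infty R+\sum_i(u_i-u_{i-1})(\Theta_i^g-S_iR),
\]
and proposition \ref{prop:l1} applies.
\end{proof}

\subsection{Martingale coefficients and paraproducts}

For square summable coefficients, the error comes from the interaction of two martingales. This is where the bound on $\mu(E^t)$ is needed.

\begin{proposition}\label{prop:l2}
Let $(c_i)$ be a dyadic martingale difference sequence with $c_i=0$ for $i\le0$ and $\|c\|_{\Car_2}\le1$. For $g\in\Sch$ and $k\in\Z$, the operator $\sum_{i\ge0}c_{i+k}\Theta_i^g$ has norm at most $C(g)(1+|k|)^2$ and is compressible.
\end{proposition}

\begin{proof}
Note that $|c_i|\le1$. By \eqref{eq:tail}, it suffices to treat the sum over $i<N$, with estimates uniform in $N$. We set the other coefficients to zero. The term $(\sum_ic_i)\Theta_0^g$ has order one and norm at most $C(g)$, because $\Theta_0^g$ maps $L^2$ to $L^\infty$. Extend all matrices by zero. With the notation of lemma \ref{lem:transfer}, what remains is
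\[
Gf=\sum_{i,j}c_i\Lambda_{i-k,j}\Psi_j^gf=\sum_l\sum_{i,j}c_i\Lambda_{i-k,j-l}\,a^l_j .
\]
Let $E$ be given by theorem \ref{thm:matrix}, with an accuracy $\delta$ to be chosen later.

\emph{Step 1: stopping times.} Put $\tau_0=0$. Let $\tau_{r+1}$ be the first $t>\tau_r$ at which
\begin{equation}\label{eq:stop}
\sum_{\tau_r<i\le t}|c_i|^2+\max_j\Big|\sum_{\tau_r<i\le t}c_i\Lambda_{i-k,j}\Big|^2+\delta^{-2}\max_j\Big|\sum_{\tau_r<i\le t}c_iE_{i-k,j}\Big|^2
\end{equation}
exceeds $36$, and $\tau_{r+1}=\infty$ if there is none. Since $\mu(\Lambda^t)\le4$ and $\mu(E^t)\le\delta$, the supremum in $t$ of \eqref{eq:stop} has conditional mean at most $18$ given $\F_{\tau_r}$. Hence
\begin{equation}\label{eq:half}
\PP(\tau_{r+1}<\infty\mid\F_{\tau_r})\le1/2 .
\end{equation}
The increments being bounded, \eqref{eq:stop} stays below an absolute constant for $t\le\tau_{r+1}$. Let $r^*$ be the last index with $\tau_{r^*}<\infty$, and let $I_r=(\tau_r,\tau_{r+1}]$.

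\emph{Step 2: one generation.} Let $B_{ij}$ stand for $\Lambda_{i-k,j-l}$ or $\delta^{-1}E_{i-k,j-l}$, and let $a=a^l$. For an integer $s\ge1$, set
\[
X_r^s=\sum_{i\in I_r}\sum_{j\le\tau_{r+s}}c_iB_{ij}a_j .
\]
We claim that
\begin{equation}\label{eq:gen}
\sum_r\|X_r^s\|_2^2\le Cs\|a\|^2 .
\end{equation}
We split the double sum in three parts.
\begin{itemize}
\item The terms $j<i$ give $\sum_{i\in I_r}c_iU_i$, where $U_i=\sum_{j<i}B_{ij}a_j$ is predictable. By orthogonality and lemma \ref{lem:carleson}, their contribution is $\sum_i\E|c_iU_i|^2\le\E\max_i|U_i|^2\le4\|a\|^2$.
\item The terms $j=i$ have squared modulus at most $C\sum_{i\in I_r}|a_i|^2$, by Cauchy--Schwarz and \eqref{eq:stop}.
\item The terms $j>i$ form a martingale transform of $(a_j)_{\tau_r<j\le\tau_{r+s}}$. Its coefficients $\sum_{i\in I_r,\,i<j}c_iB_{ij}$ are predictable, and bounded by \eqref{eq:stop}. Each $j$ occurs for at most $s$ values of $r$.
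\end{itemize}
This proves \eqref{eq:gen}.

\emph{Step 3: old generations can be forgotten.} For $q\ge0$, define
\[
Z_q=\sum_r\one_{r^*=r+q}\sum_{i\in I_r}\sum_jc_iB_{ij}a_j .
\]
The events $\{r^*=r+q\}$ are disjoint, and on each of them the double sum equals $X_r^{q+1}$. For both choices of $B$, we obtain
\begin{equation}\label{eq:Zq}
\|Z_q\|_2\le C\sqrt{q+1}\,\|a\| .
\end{equation}
When $B$ comes from $\Lambda$, more is true. Put $s_l=1+|l-k|$. The entry $B_{ij}$ vanishes for $j\ge i+l-k$, and $\tau_{r+1}+|l-k|\le\tau_{r+s_l}$. The double sum thus equals $X_r^{s_l}$, which is $\F_{\tau_{r+s_l}}$-measurable. By \eqref{eq:half},
\[
\|Z_q\|_2\le C\sqrt{s_l}\,2^{-(q-s_l)_+/2}\|a\| .
\]
Let $G_q$ be the operator $G$ with $c_i$ replaced by $c_i\sum_r\one_{i\in I_r}\one_{r^*=r+q}$. Then $G=\sum_qG_q$. Summing over $l$ gives $\|G_q\|\le\alpha_q$, where
\[
\alpha_q=C(g)\sum_l2^{-|l|/2}\sqrt{s_l}\,2^{-(q-s_l)_+/2},\qquad\sum_q\alpha_q\le C(g)(1+|k|)^2 .
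\]
This proves the norm bound. The numbers $\alpha_q$ do not depend on $N$, $\delta$ or $c$. Choose $q_0\ge1$ with $\sum_{q>q_0}\alpha_q\le\epsilon$. In $\sum_{q\le q_0}G_q$, replace $\Lambda$ by $\tilde\Lambda$. The result is an expansion of order at most the rank of $\tilde\Lambda$. By \eqref{eq:Zq}, this replacement costs at most $C(g)\delta q_0^{3/2}$. We take $\delta=\epsilon q_0^{-3/2}$.
\end{proof}

\begin{corollary}\label{cor:para}
Let $b\in BMO$, let $\psi$ be band-pass and let $g,\vartheta\in\Sch$. The operators
\[
f\mapsto\sum_{j\ge0}(\Theta_j^\psi b)(\Theta_j^gf)\qquad\text{and}\qquad f\mapsto\sum_{j\ge0}\Theta_j^\vartheta\big[(\Theta_j^\psi b)(\Theta_j^gf)\big]
\]
are compressible.
\end{corollary}

\begin{proof}
The first operator equals $\sum_k\sum_jc^k_{j+k}\Theta_j^g$. By lemma \ref{lem:transfer}(b) and proposition \ref{prop:l2}, this is a norm convergent series in $k$ of compressible operators.

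The second one equals $\int\vartheta(z)G^z\,dz$, where $G^z$ is the first operator built with $\psi(\cdot-z)$ and $g(\cdot-z)$. The norms of $G^z$ and $\nabla_zG^z$ grow at most polynomially in $z$. The integral is therefore a norm limit of finite Riemann sums.
\end{proof}

\subsection{General Calder\'on--Zygmund operators}

The \emph{$l$-th band} of an operator $G$ is $\sum_j\Delta_{j+l}G\Delta_j$.

\begin{lemma}\label{lem:reduction}
Let $G$ be a Calder\'on--Zygmund operator and $\epsilon>0$. Up to an error of norm $\epsilon$, $G$ is the sum of a compressible operator and of its bands with $|l|\le C(\epsilon)$.
\end{lemma}

\begin{proof}
Let $b=G1$, $b'=G^t1$ and $G_0=G-\Pi_b-\Pi_{b'}^t$. By lemma \ref{lem:T1} and \eqref{eq:sandwich}, the $l$-th band of $G_0$ has norm at most $C2^{-|l|/2}$. These bands add up to $G_0$, up to a multiple of the convolution $\E$. It remains to see that the two paraproducts and their bands are compressible.

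Corollary \ref{cor:para} covers $\Pi_b$ and $\Pi_{b'}^tf=\sum_jS_{j-3}(\Delta_jb'\,S_{j+1}f)$. For reasons of spectral support,
\begin{gather*}
\Delta_{j+l}\Pi_b\Delta_jf=\sum_{|i-j-l|\le3}\Delta_{j+l}(\Delta_ib\;S_{i-3}\Delta_jf),\\
\Delta_{j+l}\Pi^t_{b'}\Delta_jf=\sum_{|i-j|\le3}\Delta_{j+l}S_{i-3}(\Delta_ib'\;\Delta_jf).
\end{gather*}
Each band is thus a finite sum of operators covered by the same corollary.
\end{proof}

For comparison, here is what the classical octave by octave method \cite{CM} gives.

\begin{proposition}\label{prop:CZ}
Every Calder\'on--Zygmund operator satisfies $m_\epsilon(P_nH)\le C(\epsilon)\log n$.
\end{proposition}

\begin{proof}
By lemma \ref{lem:reduction}, we may consider one band $\sum_jB_j$ of $H^t$, with kernels \eqref{eq:band}. Only $O(\log n)$ of the operators $B_jP_n$ are nonzero. Let $R$ be a large power of $2$. If $2^j<R$, then $B_j$ acts on $O(R^d)$ frequencies and is an expansion of that order.

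Otherwise, take $\varrho\in\Sch$ such that $\hat\varrho$ is compactly supported and its integer translates add up to $1$. Replace $\beta_j(x,z)$ by $\varrho(z/R)\sum_{\nu\in\Z^d}\beta_j(x,z+R\nu)$. By Poisson's formula, the new symbol is $\sum_\nu\hat\beta_j(x,\nu/R)\hat\varrho(R2^{-j}\xi-\nu)$, which has $O(R^d)$ nonzero terms. Since $\varrho(\nu)=\one_{\nu=0}$, the error has norm at most
\[
C\int(1+|z|)^{-d-1/2}\sum_\nu|\varrho(z/R-\nu)-\one_{\nu=0}|\,dz,
\]
which tends to $0$ as $R\to\infty$. The input and output spectra are enlarged by $O(2^j/R)$. For large $R$, the errors can therefore be summed with \eqref{eq:sandwich}.
\end{proof}

\subsection{Operators on Lipschitz graphs}

The geometric input is that a Lipschitz function is nearly affine on most cubes.

\begin{lemma}[{Weak geometric lemma \cite{Dor,DS}}]\label{lem:wgl}
Let $A$ be $M$-Lipschitz, $\eta>0$ and $R'\ge1$. Call a dyadic cube $Q$ of side $2^{-j}$ \emph{bad} if no affine function is uniformly within $\eta2^{-j}$ of $A$ on the $R'2^{-j}$-neighborhood of $Q$ in $\R^d$. Let $v_j$ be the indicator of the union of the bad cubes of side $2^{-j}$. Then $\|v\|_{\Car_1}\le C(M,\eta,R')$.
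\end{lemma}

\begin{theorem}\label{thm:graph}
Under assumption \ref{ass:graph}, for every $\epsilon>0$ and $n\ge16$,
\begin{equation}
m_\epsilon(P_nH)\le C(\epsilon,M,F,\chi)\,L_n^3\log L_n .
\end{equation}
\end{theorem}

\begin{proof}
The factor $\omega$ can be absorbed in the windows, so we assume $\omega=1$. Then $H^t=-H$, and we must show that $H$ is compressible. By lemma \ref{lem:reduction}, it suffices to treat $\sum_jB_j$, where $B_j=\Delta_{j+l}H\Delta_j$ and $l$ is fixed.

\emph{Step 1: comparison with a flat graph.} Write $\Delta_{j+l}=\Theta_j^{\psi_1}$, $\Delta_j=\Theta_j^{\psi_2}$ and $A_{j,x}(s)=2^j(A(x+2^{-j}s)-A(x))$. By antisymmetry, the kernel in \eqref{eq:band} is
\begin{align*}
\beta_j(x,z)=\frac12\iint&\chi(2^{-j}(s-t))\,F\big(s-t,A_{j,x}(s)-A_{j,x}(t)\big)\\
&\times\big[\psi_1(-s)\psi_2(t+z)-\psi_1(-t)\psi_2(s+z)\big]\,ds\,dt .
\end{align*}
For a slope $p\in\R^d$ with $|p|\le M$, let $\beta^p(z)$ be the same integral with $\chi=1$ and $A_{j,x}(s)=p\cdot s$. The kernel $F(s,p\cdot s)$ has a Fourier transform which is smooth away from $0$. Hence $\beta^p$ is band-pass, and it satisfies the bound in \eqref{eq:band} uniformly in $p$.

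Put $R=\epsilon^{-2}$. For $|z|\le R$, both integrands are dominated by the integrable function $C(R)|s-t|^{1-d}(1+|s|+|t|)^{-3d}$. Up to a uniformly small error, the integrals can thus be restricted to a compact subset of $\{s\ne t\}$, where $F$ is Lipschitz. Consequently there are $\delta$, $R'$ and $j_0$ such that, for $j\ge j_0$,
\begin{equation}\label{eq:flat}
\sup_{|s|\le R'}|A_{j,x}(s)-p\cdot s|\le\delta\quad\Longrightarrow\quad\sup_{|z|\le R}|\beta_j(x,z)-\beta^p(z)|\le\epsilon R^{-d}.
\end{equation}

\emph{Step 2: choice of the slopes.} Let $\mathcal N$ be a finite $\eta$-net of the ball $|p|\le M$. Choose $p_0\in\mathcal N$ within $\eta$ of $\E\nabla A$. Keep $p_j=p_{j-1}$ unless $|\E_j\nabla A-p_{j-1}|>2\eta$, in which case $p_j\in\mathcal N$ is chosen within $\eta$ of $\E_j\nabla A$. Between two consecutive changes, the bounded martingale $\E_j\nabla A$ moves by more than $\eta$. By orthogonality, the adapted sequence $\one_{p_j\ne p_{j-1}}$ has $\Car_1$ norm at most $2+M^2/\eta^2$.

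Let $v_j$ be given by lemma \ref{lem:wgl}, with all the cubes of generation $j<j_0$ declared bad. On a cube which is not bad, the approximating affine function has a slope within $C\eta$ of $\E_j\nabla A$, by the divergence theorem. If $\eta$ is small enough in terms of $\delta$ and $R'$, then \eqref{eq:flat} applies with $p=p_j(x)$ wherever $v_j(x)=0$. Therefore
\begin{equation}\label{eq:split}
B_j=\sum_{p\in\mathcal N}\one_{p_j=p}\,\Theta_j^{\beta^p}+v_jB_j'+B_j'' .
\end{equation}
Here $B_j'$ has the bounded rescaled kernel $(\beta_j(x,z)-\beta^{p_j(x)}(z))\one_{|z|\le R}$, and $\|B_j''\|\le C\epsilon+CR^{-1/2}\le C\epsilon$.

\emph{Step 3: summation over the scales.} Insert \eqref{eq:split} in the identity $B_j=\tilde\Delta_{j+l}B_j\tilde\Delta_j$. By \eqref{eq:sandwich}, the terms $B''_j$ contribute an operator of norm at most $C\epsilon$. Fix $p\in\mathcal N$ and put $u_j=\one_{p_j=p}$. Then
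\[
\tilde\Delta_{j+l}\,u_j\Theta_j^{\beta^p}\tilde\Delta_j=u_j\Theta_j^{\beta^p}+[\tilde\Delta_{j+l},u_j]\,\Theta_j^{\beta^p}.
\]
The sum over $j$ of the first terms is compressible by corollary \ref{cor:l1}(b).

The operators $\tilde\Delta_{j+l}v_jB_j'\tilde\Delta_j$ and $[\tilde\Delta_{j+l},u_j]\Theta_j^{\beta^p}$ have the form $f\mapsto\Theta_j^{g_{j,x}}f(x)$. In both cases $g_{j,x}$ is a superposition of translates of a fixed Schwartz function, with rapidly decaying weights. Each of its seminorms is bounded by a constant times the adapted sequence
\begin{equation}\label{eq:major}
\sum_{\nu\in\Z^d}(1+|\nu|)^{-2d-2}\Big(v_j(x+2^{-j}\nu)+|u_j(x+2^{-j}\nu)-u_j(x)|\Big).
\end{equation}
We check its Carleson condition on a cube $Q$ of generation $i$. For $j\ge i$ and $x\in Q$, the points $x+2^{-j}\nu$ stay in a union $Q^*$ of at most $C(1+|\nu|)^d$ cubes of generation $i$. The terms in $v_j$ thus contribute at most $C(1+|\nu|)^d|Q|$. On $Q^*$, the increments in $u_j=u_i+\sum_{i<k\le j}(u_k-u_{k-1})$ are signed indicators of dyadic cubes, whose measures add up to at most $C|Q^*|$. A cube $Q'$ of generation $k$ satisfies
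\[
\sum_{j\ge k}\|\one_{Q'}(\cdot+2^{-j}\nu)-\one_{Q'}\|_1\le C|\nu||Q'| .
\]
The terms in $u_j$ thus contribute at most $C(1+|\nu|)^{d+1}|Q|$. Hence \eqref{eq:major} has finite $\Car_1$ norm, and corollary \ref{cor:l1}(a) applies.

The band is therefore within $C\epsilon$ of a compressible operator, for every $\epsilon$. All the constants depend on $A$ only through $M$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $d=1$.

\subsection{One convolution per octave}

\begin{proposition}\label{prop:lowerCZ}
There is a Calder\'on--Zygmund operator $H$ such that, for $0<\epsilon<1$, we have $m_\epsilon(P_nH)\ge(1-\epsilon^2)(\lfloor\log_2n\rfloor-2)$.
\end{proposition}

\begin{proof}
Let $H^t=G=\sum_{j\ge3}e_{2^{j-3}}\Delta_j$. Its terms have their input and output spectra in dyadic annuli, so it is bounded. The kernel estimates follow by summing over $j$. For $3\le j\le\log_2n$, the functions $e_{-2^j}Ge_{2^j}=e_{2^{j-3}}$ are orthonormal. If $GP_n$ is within $\epsilon$ of an expansion of order $m$, each of them is within $\epsilon$ of the span of the $m$ windows. Bessel's inequality concludes.
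\end{proof}

\subsection{The summation matrix}

For fixed $\epsilon$, part (a) of the next lemma is known \cite{ALSV,KMR}. The use of the Hilbert matrix goes back to \cite{KP}. Part (b) gains an additional factor $L$.

\begin{lemma}\label{lem:rank}
There is $c>0$ with the following property. Let $N=2^L$ be large and $N^{-c}\le\epsilon\le1/4$. Let $\tilde\Lambda=\Lambda+E$ be a complex matrix of rank $m$ with $|E_{ij}|\le\epsilon$.
\begin{itemize}
\item[(a)] Then $m\ge c\epsilon^{-2}L^2$.
\item[(b)] If moreover $\E\max_i|(EZ)_i|\le\epsilon\sqrt N$ for a standard complex Gaussian vector $Z$, then $m\ge c\epsilon^{-2}L^3$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W_{ij}=1/(i-j)$ for $i\ne j$, and $W_{ii}=0$. By the theorem of M.~Riesz, $W$ has norm at most $Cq$ on $\ell^q$ for $q\ge2$. Put $\Sigma=\sum_{ij}\Lambda_{ij}W_{ij}\ge cNL$. Since $\sum|W_{ij}|=2\Sigma$, we have $|\sum\tilde\Lambda_{ij}W_{ij}|\ge\Sigma/2$.

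Suppose that the rows of $\tilde\Lambda$ are split into $\mathcal K$ classes of Euclidean diameter at most $\delta\sqrt N$. Let $\Lambda^0$ be obtained by replacing each row with a representative of its class. The matrix $\tilde\Lambda-\Lambda^0$ has rank at most $m$ and Frobenius norm at most $\delta N$. Its pairing with $W$ is thus at most $C\sqrt m\,\delta N$.

For a class $U$ with representative $\lambda$, we have $\|\lambda\|_\infty\le2$, so $\sum_{i\in U}|(W\lambda)_i|\le Cq|U|^{1-1/q}N^{1/q}$. Summing over the classes with $q=2+\log\mathcal K$ bounds the pairing of $\Lambda^0$ with $W$ by $CN(2+\log\mathcal K)$. There is therefore $c_1>0$ such that
\[
\mathcal K\le N^{c_1}\quad\Longrightarrow\quad m\ge c\,\delta^{-2}L^2 .
\]
Split the rows into intervals of length $\lceil\epsilon^2N/L\rceil$. If $c$ is small, there are at most $N^{c_1/2}$ intervals. In each of them the rows of $\Lambda$ are within $\epsilon\sqrt{N/L}$ of each other. This proves (a), with $\delta=3\epsilon$.

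In case (b), Sudakov's inequality \cite{Ver} covers the rows of $E$ with $\exp(C\epsilon^2N/r^2)$ balls of radius $r$. Choose $r=C\epsilon\sqrt{N/L}$ so that this number is at most $N^{c_1/2}$. Intersecting the two partitions gives $\delta=C\epsilon/\sqrt L$.
\end{proof}

\subsection{The Cauchy integral and the Gaussian blur}

\begin{definition}
A \emph{local scheme} of order $m$ and accuracy $\epsilon$ for example \ref{ex:gauss} consists of filters $h_1,\dots,h_m$ and functions $W_1,\dots,W_m$ on $[1/n,1]$ with the following property. For every measurable $\sigma:\Omega\to[1/n,1]$, the windows $w_k=W_k\circ\sigma$ give $\|H-H_m\|\le\epsilon$.
\end{definition}

The construction of theorem \ref{thm:blur} is a local scheme. So is any method that interpolates between precomputed blurs according to the local width.

\begin{theorem}\label{thm:lower}
There are constants $c,\epsilon_0>0$ and a Lipschitz function $A$ such that the following holds for all large $n$ and all $\epsilon$ with $(\log n)^{-c}\le\epsilon\le1/10$.
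\begin{itemize}
\item[(a)] The Cauchy integral of example \ref{ex:cauchy} on the graph of $A$, with $\omega=1$, satisfies $m_{\epsilon_0}(P_nH)\ge cL_n^2$.
\item[(b)] Some Gaussian blur with width in $[1/n,1]$ satisfies $m_\epsilon(H)\ge c\epsilon^{-2}L_n^2$.
\item[(c)] Every local scheme of accuracy $\epsilon$ has order at least $c\epsilon^{-2}L_n^3$.
\end{itemize}
\end{theorem}

\begin{proof}
For each power of two $N\ge4$ and $0\le i,j<N$, define
\[
I_{N,i}=\Big[\frac1N+\frac i{N^2},\frac1N+\frac{i+1}{N^2}\Big),\qquad\eta_i=N^{2i+3},\qquad\xi_j=N^{2j+4}.
\]
All these intervals are disjoint. We have $\xi_j\le\eta_i/N$ if $j<i$, and $\xi_j\ge N\eta_i$ otherwise. In particular,
\begin{equation}\label{eq:gausstri}
\exp(-\pi\xi_j^2/\eta_i^2)=\Lambda_{ij}+O(1/N).
\end{equation}
Given $n$, we use the largest $N=2^L$ with $2N^{2N+2}\le n$. Then $L\ge L_n/2$ for large $n$.

\emph{Proof of (c).} Let $\tilde\Lambda_{ij}=\sum_kW_k(1/\eta_i)\hat h_k(-\xi_j)$, and let $E'$ be its difference with the left-hand side of \eqref{eq:gausstri}. Given a vector $Z$, test $H_m^t-H^t$ on $\sum_jZ_je_{\xi_j}$. At each point, choose the width among the $1/\eta_i$ so as to maximize the error. This gives
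\[
\int_\Omega\max_i\Big|\sum_jE'_{ij}Z_je_{\xi_j}(y)\Big|^2dy\le\epsilon^2|Z|^2 .
\]
Coordinate vectors give $|E'_{ij}|\le\epsilon$. If $Z$ is standard complex Gaussian, then $(Z_je_{\xi_j}(y))_j$ has the same law as $Z$ for every $y$. Hence $\E\max_i|(E'Z)_i|^2\le\epsilon^2N$. Lemma \ref{lem:rank}(b) applies with accuracy $2\epsilon$.

\emph{Localization.} For (a) and (b), we need to extract a matrix from an arbitrary expansion. Let $\kappa=1/(4N^2)$. Take a smooth even $\gamma_0$ supported in $[-1,1]$, with $\gamma_0(0)=1$ and $\hat\gamma_0\ge0$. Put $\gamma=\gamma_0(\cdot/\kappa)$ on $\Omega$. Multiplying the kernel of an operator $X$ by $\gamma(x-y)$ produces
\[
X^\gamma=\sum_\nu\hat\gamma(\nu)\,e_{-\nu}Xe_\nu ,
\]
where the exponentials act by multiplication. This is an average of unitary conjugates, so $\|X^\gamma\|\le\|X\|$.

Let $R_i$ be the second quarter of $I_{N,i}$. It has length $\kappa$. The values of $X^\gamma e_\xi$ on $R_i$ depend only on those of $e_\xi$ on an interval of length $3\kappa$. The mean of $|X^\gamma e_\xi|^2$ on $R_i$ is thus at most $3\|X\|^2$.

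Apply this to $X=GP_n-G_m$, where $\|G\|\le C$, $G_m$ is a product-convolution expansion and $\|X\|\le\epsilon'$. The function $e_{-\xi}G_m^\gamma e_\xi$ lies in the span of the windows. For $\xi=\xi_j\le n/2$, removing $P_n$ changes the root mean square by at most $C\kappa^{-1/2}\sum_{|\nu|>n/2}\hat\gamma(\nu)\le C/N$. We obtain functions $\phi_j$ in the span of the windows such that, for all $i$ and $j$,
\begin{equation}\label{eq:local}
\Big(\frac1\kappa\int_{R_i}|e_{-\xi_j}G^\gamma e_{\xi_j}-\phi_j|^2\Big)^{1/2}\le\sqrt3\,\epsilon'+C/N .
\end{equation}

\emph{Proof of (b).} Take $\sigma=1/\eta_i$ on $I_{N,i}$ for our value of $N$, and $\sigma=1$ elsewhere. Let $G=H^t$ and note that $m_\epsilon(H)\ge m_\epsilon(P_nH)$. On $R_i$, since $\kappa\eta_i\ge N/4$,
\[
e_{-\xi_j}G^\gamma e_{\xi_j}=\sum_\nu\hat\gamma(\nu)\exp\big(-\pi(\xi_j+\nu)^2/\eta_i^2\big)=\Lambda_{ij}+O(1/N).
\]
The means of the $\phi_j$ on the $R_i$ form a matrix of rank at most $m$, whose entries are within $2\epsilon$ of those of $\Lambda$. Lemma \ref{lem:rank}(a) concludes.

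\emph{Proof of (a).} Let $A_0(x)=\sin(2\pi\eta_ix)/(2\pi\eta_i)$ on $I_{N,i}$, for all $N$ and $i$ simultaneously, and $A_0=0$ elsewhere. This function vanishes at the endpoints of the intervals and is $1$-Lipschitz. Take $A=\delta A_0$ and $\epsilon_0=\delta^2$, with $\delta$ a small constant. By Calder\'on's theorem \cite{Cal}, the expansion of $H$ in powers of $\delta$ converges in norm. Hence $H=H_0-\ii\delta G+O(\delta^2)$, where $H_0$ is a convolution and $G$ has kernel
\[
\chi(x-y)\frac{A_0(x)-A_0(y)}{(x-y)^2}.
\]
Let $m=m_{\epsilon_0}(P_nH)$. Since $H^t=-H$, the operator $GP_n$ is within $\epsilon'=C\delta$ of a product-convolution expansion of order $m+1$.

Put $s(\xi)=\mathrm{p.v.}\int\gamma(z)e^{-2\pi\ii\xi z}\,dz/z$. This function is bounded and tends to $-\ii\pi\operatorname{sgn}\xi$ as $\kappa|\xi|\to\infty$. For $x\in R_i$ and $|z|\le\kappa$, we have $A_0(x)-A_0(x-z)=z\int_0^1\cos(2\pi\eta_i(x-tz))\,dt$. Therefore, on $R_i$,
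\[
e_{-\xi}G^\gamma e_\xi=\frac{e_{\eta_i}}2\int_0^1s(\xi+t\eta_i)\,dt+\frac{e_{-\eta_i}}2\int_0^1s(\xi-t\eta_i)\,dt .
\]
Take $\xi=\xi_j$, multiply by $e_{\eta_i}$ and average over $R_i$. As $\kappa\eta_i$ is an integer, the result is
\[
\frac12\int_0^1s(\xi_j-t\eta_i)\,dt=\ii\pi\Big(\Lambda_{ij}-\frac12\Big)+o(1),
\]
uniformly in $i$ and $j$. By \eqref{eq:local}, the entries of $\Lambda$ are within $C\delta+o(1)$ of those of a matrix of rank at most $m+2$. For $\delta$ small enough, lemma \ref{lem:rank}(a) applies with accuracy $1/4$.
\end{proof}

In particular, the Cauchy integral on this curve is not a norm limit of convolution-product expansions, even with unbounded windows.

\section{Summary and remaining questions}\label{sec:summary}

\subsection{A summary of all results}

Table \ref{tab} lists the orders obtained, up to constants. The upper bounds hold in every dimension. The lower bounds hold for worst cases in dimension one, in the ranges of accuracy given in section \ref{sec:lower}.

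\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\emph{Class of operators} & \emph{Lower bound} & \emph{Upper bound}\\ \hline
Calder\'on--Zygmund, fixed $\epsilon$ & $\log n$ & $\log n$\\ \hline
Lipschitz graphs, fixed small $\epsilon$ & $L_n^2$ & $L_n^3\log L_n$\\ \hline
Rough blurs, arbitrary expansions & $\epsilon^{-2}L_n^2$ & $\epsilon^{-2}L_n^3\log(L_n/\epsilon)$\\ \hline
Gaussian blurs, local schemes & $\epsilon^{-2}L_n^3$ & $\epsilon^{-2}L_n^3\log(L_n/\epsilon)$\\ \hline
\end{tabular}
\caption{Order needed for accuracy $\epsilon$ in operator norm at resolution $n$, with $L_n=\log_2\log_2n$.}\label{tab}
\end{table}

\subsection{The exponent for arbitrary expansions}

The proof of theorem \ref{thm:lower}(c) chooses the width after the test function. This is not possible when the expansion is adapted to a single operator. In that case, the proofs of parts (a) and (b) bound the order from below by the entrywise approximate rank of $\Lambda$. To our knowledge, the exponent of this rank is only known to lie between $2$ and $3$. A better lower bound for it would carry over to the Cauchy integral.

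\subsection{Constants and numerical cost}

We did not track the dependence on $\epsilon$ in theorem \ref{thm:graph}. The gain over $\log n$ is asymptotic, and $\epsilon^{-2}L_n^3$ exceeds $\log n$ at all practical resolutions. The results describe how many convolutions these operators require. They do not provide a faster algorithm than multipole or wavelet methods.

\section{Conclusion}

Convolution-product expansions approximate singular integrals in operator norm at finite resolution, without any smoothness of the impulse responses in space. A general Calder\'on--Zygmund operator can require one convolution per octave. For layer potentials on Lipschitz graphs and for smooth blurs of arbitrary width, the octaves can share their filters. At a small fixed accuracy, the worst case order in dimension one then lies between $(\log\log n)^2$ and $(\log\log n)^{3+o(1)}$, and the upper bound holds in every dimension. For local approximations of the one-dimensional Gaussian blur, the exponent is exactly $3$.

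\end{document}
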